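# Multivariate spline regression estimates for every order of smoothness, and the exact cost of an unknown design

Claude

*Autonomous unpublished manuscript*

We consider regression with bounded responses, a regression function with $p$ square-integrable derivatives on $[0,1]^d$, and an arbitrary design distribution. Smoothing splines require $2p>d$. We construct an adaptive spline-type estimate which needs no such condition, and compare it, design by design, with the minimax risk available when design and smoothness are known. The ratio is at most of order $1$ if $2p>d$, of order $\log n/\log\log n$ if $2p=d$, and of order $(\log n/\log\log n)^{2p/(2p+d)}$ if $2p<d$. No estimate improves on any of these three orders.

*Keywords:* adaptation; arbitrary design; minimax risk; rate of convergence; regression estimate; smoothing splines

## 1. Introduction

Suppose that $(X_1,Y_1),\dots,(X_n,Y_n)$ are independent copies of a pair $(X,Y)$ with values in $[0,1]^d\times[-L,L]$. The distribution $\mu$ of $X$, called the design, is unknown and may be any probability measure on the cube. An estimate $m_n$ of $m(x)=\mathbf E\{Y|X=x\}$ is judged by its risk
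$$\mathbf E\int|m_n-m|^2\,d\mu .$$

For regular designs and $p$-smooth $m$, the optimal rate is $n^{-2p/(2p+d)}$ (Stone 1982). Kohler, Krzyżak and Schäfer (2002) chose the order and the smoothing parameter of a truncated smoothing spline by structural risk minimization. For every design and every $m$ in a Sobolev space of order $p>d/2$, they obtained the rate $(\log n)^2n^{-2p/(2p+d)}$. For polynomials they obtained $(\log n)^2/n$.

Apart from the logarithms, that theorem has two limitations. Its bound is the same for all designs, although some designs are much easier than others. It also says nothing when $2p\le d$, which includes twice differentiable functions of four variables. In this range smoothing splines are not defined, and no rate holds uniformly over designs.

We remove both limitations. Our benchmark is the minimax risk of a statistician who knows $\mu$, $p$ and the radius of the Sobolev ball. Put $\ell_n=\log n/\log\log n$ and
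$$\kappa_n=\begin{cases}1,&2p>d,\\ \ell_n,&2p=d,\\ \ell_n^{\,2p/(2p+d)},&2p<d.\end{cases}\tag{1}$$
We show that one estimate comes within a factor $O(\kappa_n)$ of the benchmark for every $p\in\mathbb N$ and every design, and that no estimate achieves a factor $o(\kappa_n)$.

### 1.1. Discussion of related results

For $2p>d$ it is known that the logarithms can be removed from the distribution-free rate. See Gaïffas and Lecué (2008), who aggregate penalized least-squares estimates, and Steinwart *et al.* (2009). We do not claim this as new. Design-dependent rates for bounded reproducing kernels were obtained by Blanchard and Mücke (2016) under conditions on the eigenvalues. For a given design, the minimax risk is characterized up to constants by Pathak *et al.* (2024) for ellipsoids, and by Prasadan and Neykov (2024) for star-shaped classes. The latter estimate needs the $L_2(\mu)$ norm, up to equivalence, as input.

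For $2p\le d$, Green *et al.* (2021) obtain the rate $n^{-2p/(2p+d)}$ for the in-sample error. They assume a smooth design density bounded away from zero and infinity.

In classification, Darnstädt *et al.* (2013) and Golovnev *et al.* (2019) showed that knowledge of the design can help by an unbounded factor; see also Dughmi and Pour (2026). Our lower bound shares with theirs the idea of hiding a distinguished feature of the design among many similar ones. We know of no published result that determines this factor for Sobolev classes with $2p\le d$.

The estimate combines the basis of Demmler and Reinsch (1975), mollifiers with variable step (Burenkov 1998), the predictor of Forster and Warmuth (2002), and the progressive mixture rule (Yang 2000; Catoni 2004). The proofs borrow three ideas from spectral theory: partitions adapted to a measure (Birman and Solomyak 1967), counting eigenvalues by disjoint test functions (Fefferman 1983), and decompositions into annuli (Korevaar 1993; Grigor'yan *et al.* 2004).

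### 1.2. Notation

We write $I=[0,1]^d$, $B(x,s)$ for the closed ball, $\operatorname{av}_Bf$ for the Lebesgue mean of $f$ over $B$, and $T_L$ for truncation to $[-L,L]$. The polynomials of total degree less than $k$ form the space $\Pi_k$. Set
$$|\nabla^kf|^2=\sum_{|\alpha|=k}\frac{k!}{\alpha!}|\partial^\alpha f|^2,\qquad J_k^2(f;O)=\int_O|\nabla^kf|^2dx,\qquad J_k^2(f)=J_k^2(f;\mathbb R^d).$$
The space $W^k(O)$ consists of the *continuous* functions on $O$ with square-integrable weak derivatives up to order $k$. Continuity is automatic for $2k>d$. Otherwise it serves to give $f$ a meaning under singular designs. Finally, $\mathcal H_k$ is the sum of $\Pi_k$ and the compactly supported members of $W^k(\mathbb R^d)$. We assume $n\ge16$.

### 1.3. Outline of the paper

Section 2 constructs the estimate, Section 3 states the upper and lower bounds, and Section 4 contains the proofs.

## 2. Definition of the estimate

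Let $n_1=\lfloor n/3\rfloor$. We use three subsamples of size $n_1$. The first determines local averages that replace point evaluations, the second is used for fitting, and the third for combining the fits.

Fix a smooth $\omega\ge0$ supported in $B(0,1)$ and equal to $1$ on $B(0,1/2)$. For each order $k$, fix a smooth $\eta$ supported in $B(0,1)$ with $P*\eta=P$ for all $P\in\Pi_k$, and put $\eta_s=s^{-d}\eta(\cdot/s)$. For $r:\mathbb R^d\to[0,\infty)$ with Lipschitz constant at most $1/20$, define
$$S_rf(x)=\frac{\int\omega((x-y)/r(y))\,(f*\eta_{r(y)})(x)\,dy}{\int\omega((x-y)/r(y))\,dy}\tag{2}$$
if $r(x)>0$, the integrals being over $\{r>0\}$. If $r(x)=0$, put $S_rf(x)=f(x)$. For a constant radius $s$ we have $S_sf=f*\eta_s$.

Let $K=\min\{n_1,\lceil2\ell_n\rceil\}$, and let $\rho(x)$ be the distance from $x$ to its $K$th nearest neighbour among $X_1,\dots,X_{n_1}$. For $k\in\mathbb N$ and $j\in\mathbb Z$, define $S=S^{(k,j)}$ as follows:

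- if $2k>d$, then $Sf=f$;
- if $2k=d$, then $Sf=S_{\rho/40}f$;
- if $2k<d$, then $Sf=f$ on $\{X_1,\dots,X_{n_1}\}$ and $Sf=f*\eta_{2^j}$ elsewhere.

To estimate $m$ at $x$, form the list $U=(X_{n_1+1},\dots,X_{3n_1},x)$ of length $n'=2n_1+1$, and put $\|v\|_U^2=\sum_iv(U_i)^2$. On the space of restrictions to $U$ of the functions $Sf$, $f\in\mathcal H_k$, consider the quadratic form
$$\Omega(v)=\inf\{J_k^2(f):f\in\mathcal H_k,\ Sf=v\text{ on }U\}.$$
Let $\lambda_1\le\lambda_2\le\cdots$ be its eigenvalues relative to $\|\cdot\|_U^2$, with $\lambda_i=\infty$ beyond the dimension. For $2k>d$ the eigenvectors are the Demmler–Reinsch basis of the smoothing spline.

For $\alpha=(k,j,D)$ with $1\le k\le n$, $|j|\le n$ and $0\le D\le n$, let $V_\alpha$ be spanned by $\Pi_k$ and the eigenvectors with eigenvalue less than $\lambda_{D+1}$. This space of functions on $U$ does not depend on the ordering of the list. If $\lambda_{D+1}>0$, then
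$$\dim V_\alpha\le D+\dim\Pi_k,\qquad\min_{v\in V_\alpha}\|Sf-v\|_U^2\le J_k^2(f)/\lambda_{D+1}.\tag{3}$$

For $u\in U$, let $\Gamma$ be the orthogonal projection of $\mathbb R^{n_1+1}$ onto
$$\{(v(u),v(X_{n_1+1}),\dots,v(X_{2n_1})):v\in V_\alpha\},$$
with coordinates numbered from $0$. The Forster–Warmuth predictor is
$$\hat v_\alpha(u)=T_L\Big((1-\Gamma_{00})\sum_{i=1}^{n_1}\Gamma_{0i}Y_{n_1+i}\Big).\tag{4}$$
The weights $\pi_\alpha=\frac17\{k(1+|j|)(1+D)\}^{-2}$ have sum at most one. Set
$$w_{\alpha,l}=\pi_\alpha\exp\Big(-\frac1{8L^2}\sum_{2n_1<i<l}|\hat v_\alpha(X_i)-Y_i|^2\Big),\qquad\bar v_l=\frac{\sum_\alpha w_{\alpha,l}\hat v_\alpha}{\sum_\alpha w_{\alpha,l}},$$
and define the estimate by
$$m_n(x)=\frac1{n_1}\sum_{l=2n_1+1}^{3n_1}\bar v_l(x).$$
Besides the data, it uses only $L$.

**Lemma 1.** *With $U$ formed at $x=X$,*
$$\mathbf E\int|m_n-m|^2d\mu\le\mathbf E\min_\alpha\Big\{\frac1{n'}\min_{v\in V_\alpha}\|v-m\|_U^2+\frac{L^2}{n_1}\Big(2\dim V_\alpha+8\log\frac1{\pi_\alpha}\Big)\Big\}.$$

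## 3. Main result

For $C>0$, let $\mathcal P(\mu,p,C)$ be the class of distributions with design $\mu$ and $|Y|\le L$ whose regression function has a version $m\in W^p(I)$ with $J_p^2(m;I)\le C$. If $2p\le d$, we also require $|m|\le L$ on all of $I$. The benchmark is
$$R_n(\mu)=\inf_{\tilde m_n}\ \sup_{\mathcal P(\mu,p,C)}\mathbf E\int|\tilde m_n-m|^2d\mu,$$
where $\tilde m_n$ may depend on $\mu,p,C$ and $L$.

Let $N_n(\mu)$ be the largest $M$ for which there are $\phi_1,\dots,\phi_M\in C_c^\infty(\mathbb R^d)$ with disjoint supports and
$$|\phi_i|\le L,\qquad J_p^2(\phi_i)\le C/M,\qquad\int\phi_i^2\,d\mu\ge L^2/n.\tag{5}$$
If there is no such $M$, put $N_n(\mu)=1$. Always $N_n(\mu)\le n$.

**Theorem 1.** *Let $p,d\in\mathbb N$ be arbitrary. There are $c=c(p,d)$ and $n_0=n_0(p,d,C/L^2)$ such that the following hold for all $n\ge n_0$ and every design $\mu$.*

*(a) If $m\in\Pi_p$, then $\mathbf E\int|m_n-m|^2d\mu\le cL^2/n$.*

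*(b) With $\kappa_n$ given by (1),*
$$\sup_{\mathcal P(\mu,p,C)}\mathbf E\int|m_n-m|^2d\mu\le c\,\kappa_nR_n(\mu).$$

*(c) We have $c^{-1}L^2N_n(\mu)/n\le R_n(\mu)\le cL^2N_n(\mu)/n$. If $2p>d$, then*
$$R_n(\mu)\le c\big\{C^{d/(2p+d)}(L^2/n)^{2p/(2p+d)}+L^2/n\big\}.$$

For $2p>d$ the order of the factor in (b) is clearly optimal. It is also optimal in the other two cases.

**Theorem 2.** *Let $2p\le d$. There is $c'=c'(p,d)>0$ with the following property. Let $(\tilde m_n)$ be any sequence of estimates, which may depend on $p,C,L$ but not on the design. Then for every sufficiently large $n$ there is a design $\mu$ with*
$$\sup_{\mathcal P(\mu,p,C)}\mathbf E\int|\tilde m_n-m|^2d\mu\ge c'\kappa_nR_n(\mu).$$
*Moreover, there is a single design with a Lebesgue density for which this inequality holds for infinitely many $n$.*

**Remark 1.** For $2p>d$, Theorem 1 contains both parts of Theorem 1 of Kohler *et al.* (2002), for a different estimate and without the factor $(\log n)^2$.

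**Remark 2.** For $2p\le d$ a useful bound has to depend on the design. If $\mu$ is uniform on $n$ points, Lemma 2(i) below gives $N_n(\mu)=n$, so $R_n(\mu)$ is of order $L^2$.

**Remark 3.** Let $2p<d$, and suppose that $\mu(B(x,r))\le\mathrm{const}\cdot r^s$ for some $s>d-2p$. By Rozenblum and Tashchiyan (2022, Section 3), the form $\int\phi^2d\mu$ has $O(\lambda^{-s/(s+2p-d)})$ eigenvalues above $\lambda$ relative to $J_p^2$. A family satisfying (5) produces $M$ eigenvalues of size at least $ML^2/(nC)$. Hence $m_n$ has risk
$$O\big(\kappa_nn^{-(s+2p-d)/(2s+2p-d)}\big).$$

**Remark 4.** Lemma 1 allows further spaces to be added to the family. Adding piecewise polynomials of degree less than $k$ on $l^d$ congruent cubes, with weights proportional to $(kl)^{-2}$, preserves Theorem 1. By Poincaré's inequality it also gives the rate $n^{-2p/(2p+d)}$, without $\kappa_n$, for all designs with a bounded density.

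## 4. Proofs

By scaling we take $L=1$. We write $J=J_p$. The letter $c$ denotes positive constants that depend only on $p$, $d$ and the fixed functions $\omega,\eta$. Poincaré's inequality is used in the following form. If $O$ is a ball, a cube or a connected shell of fixed shape and diameter $h$, and $f$ is orthogonal to $\Pi_p$ in $L_2(O)$, then $\int_Of^2dx\le ch^{2p}J^2(f;O)$.

**Proof of Lemma 1.** Let $\mathbf E'$ denote expectation given the first subsample and the unordered list $U$. Under this conditioning, the spaces $V_\alpha$ are fixed and the $n'$ pairs belonging to $U$ are exchangeable.

Take $u=X$ in (4). Let $y$ be the vector of the $n_1+1$ corresponding responses, and put $e=y-\Gamma y$ and $\tau_i=(1-\Gamma_{ii})^2$. If coordinate $i$ is predicted from the others by the untruncated rule (4), the error is $(1-\tau_i)y_i+\sqrt{\tau_i}\,e_i$. By the Cauchy–Schwarz inequality, its square is at most $(1-\tau_i)y_i^2+e_i^2\le2\Gamma_{ii}+e_i^2$. Averaging over $i$ and using exchangeability gives, for every $v\in V_\alpha$,
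$$\mathbf E'|\hat v_\alpha(X)-Y|^2\le\mathbf E'|v(X)-Y|^2+2\dim V_\alpha/n_1.\tag{6}$$

The function $u\mapsto\exp(-u^2/8)$ is concave on $[-2,2]$. Therefore
$$\sum_\alpha w_{\alpha,l+1}\le\exp(-|\bar v_l(X_l)-Y_l|^2/8)\sum_\alpha w_{\alpha,l}.$$
Multiplying these inequalities yields, for every $\alpha$,
$$\sum_l|\bar v_l(X_l)-Y_l|^2\le\sum_l|\hat v_\alpha(X_l)-Y_l|^2+8\log(1/\pi_\alpha).$$
Exchanging $(X_l,Y_l)$ with $(X,Y)$ changes neither $\bar v_l$ nor $\hat v_\alpha$. So, by convexity,
$$\mathbf E'|m_n(X)-Y|^2\le\mathbf E'|\hat v_\alpha(X)-Y|^2+8\log(1/\pi_\alpha)/n_1.$$
Finally, $\mathbf E'|v(X)-Y|^2-\mathbf E'|m(X)-Y|^2=\|v-m\|_U^2/n'$. Minimize over $v$ and $\alpha$, and take expectations. □

Four further lemmas prepare the proof of Theorem 1. For $0<s\le R$ put
$$H(s,R)=\int_s^{2R}u^{2p-d-1}du.$$
This is of order $s^{2p-d}$, $\log(2R/s)$ or $R^{2p-d}$, according as $2p<d$, $2p=d$ or $2p>d$.

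**Lemma 2.** *(i) For $s\le R/2$ there is a smooth $\chi_{x,s,R}$ with values in $[0,1]$, equal to $1$ on $B(x,s)$ and supported in the interior of $B(x,R)$, such that $J^2(\chi_{x,s,R})\le c/H(s,R)$.*

*(ii) If $2p\le d$, $s\le R$, and $g\in W^p(\mathbb R^d)$ is supported in $B(x,R)$, then $\operatorname{av}_{B(x,s)}g^2\le cH(s,R)J^2(g)$.*

**Proof.** (i) Use a standard cut-off at scale $s$ if $2p<d$, and at scale $R$ if $2p>d$. If $2p=d$, use $\psi(\log(R/|y-x|)/\log(R/s))$, where $\psi$ is smooth and increasing, vanishes on $(-\infty,1/2]$ and equals $1$ on $[1,\infty)$. Its derivatives of order $p$ are bounded by $c|y-x|^{-p}/\log(R/s)$.

(ii) Sobolev's integral representation gives $|g(y)|\le c\int|\nabla^pg(u)||y-u|^{p-d}du$. The mean of $|y-u|^{p-d}$ over $y\in B=B(x,s)$ is at most $c(s+|u-x|)^{p-d}$. The Cauchy–Schwarz inequality now gives $(\operatorname{av}_B|g|)^2\le cH(s,R)J^2(g)$. By Poincaré's inequality and the equivalence of norms on $\Pi_p$,
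$$\operatorname{av}_Bg^2\le c(\operatorname{av}_B|g|)^2+cs^{2p-d}J^2(g).$$
Since $s^{2p-d}\le cH(s,R)$, the claim follows. □

Fix $\mu$ and $n$, and set $N=N_n(\mu)+1$ and $\theta=N/C$.

**Definition 1.** *An open set $O\subset\mathbb R^d$ is* light *if*
$$n\int\phi^2d\mu\le\sup\phi^2+\theta J^2(\phi)\qquad\text{for all }\phi\in C_c^\infty(O).\tag{7}$$
*Otherwise it is* heavy.

By mollification, (7) extends to members of $W^p$ with compact support in $O$. A heavy set has mass greater than $1/n$. A function violating (7), rescaled so that $n\int\phi^2d\mu=1$, satisfies (5) with $M=N$. Hence there are no $N$ disjoint heavy sets.

For an open or closed annulus $A$ with centre $z$ and radii $a\le b$, and for $\lambda>1$, write $\lambda A=\{a/\lambda<|x-z|<\lambda b\}$.

**Lemma 3.** *There are a set $Z$ of at most $cN$ points and a family $\mathcal A$ of at most $cN$ annuli $A=\{a\le|x-z|\le b\}$, with $z\in Z$ and $a>0$, such that:*

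*(i) for each $A\in\mathcal A$, the set $8A$ is light and $H(a,b)\le\theta$;*

*(ii) no point lies in more than $c$ of the sets $4A$;*

*(iii) the set $\Delta_0=I\setminus(Z\cup\bigcup\mathcal A)$ has mass at most $cN/n$.*

**Proof.** *Choice of $Z$.* Let $Z_0$ consist of the points all of whose open neighbourhoods are heavy. Then $|Z_0|<N$. Let $\mathcal O$ be the family of heavy open annuli that miss $Z_0$. Their outer radii are bounded away from zero. Otherwise a sequence of them would shrink to a point. That point would belong to $Z_0$, and hence to none of them, so their masses would tend to zero.

Start with $Z=Z_0\cup\{0\}$, and call $O\in\mathcal O$ active if $2O\cap Z=\emptyset$. While there are active annuli, choose one, with centre $z$, whose outer radius $b$ is at most twice the infimum of the active outer radii. Add at most $c$ points to $Z$, so that every open ball of radius $b/4$ inside $B(z,2b)$ contains one of them.

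Suppose that an annulus $O'$ with centre $z'$ was active before this addition and meets the chosen annulus at $y$. Its outer radius is at least $b/2$. So $2O'$ contains the open ball of radius $b/4$ around $y+\frac b4(y-z')/|y-z'|$, and $O'$ ceases to be active. The chosen annuli are therefore disjoint, and the process stops after fewer than $N$ steps. Now $|Z|\le cN$, and $8A$ is light whenever $16A\cap Z=\emptyset$.

*Choice of the annuli.* Put $\delta(x)=\operatorname{dist}(x,Z)$. Working downwards from large $j$, choose maximal subsets $Z_j\supset Z_{j+1}$ of $Z$ with mutual distances at least $2^j$. Choose $j_0$ with $\mu\{0<\delta<2^{j_0+4}\}\le1/n$. Consider the pairs $(z,j)$ with $z\in Z_j$, $j\ge j_0$ and $2^j\le\sqrt d$. The sets
$$F(z,j)=\{x:\delta(x)\ge2^{j+4},\ |x-z|\le2^{j+6}\}$$
cover $I\cap\{\delta\ge2^{j_0+4}\}$, as one sees by taking $2^{j+4}\le\delta(x)<2^{j+5}$.

Call $(z,j)$ crowded if another point of $Z_j$ is at distance less than $2^{j+11}$ from $z$, and isolated otherwise. In the crowded case, one of these two points belongs to $Z_j\setminus Z_{j+11}$. A given point belongs to this difference for at most $11$ values of $j$, and each time it is within $2^{j+11}$ of at most $c$ points of $Z_j$. So there are at most $cN$ crowded pairs. For each of them, cover $F(z,j)$ by at most $c$ annuli with radii $2^{j-3}$ and $2^{j-2}$, all meeting $F(z,j)$. On each corresponding set $16A$,
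$$2^j\le\delta(x)\le|x-z|\le2^{j+8}.\tag{8}$$

If $(z,j)$ is isolated, then $Z$ misses $\{2^j\le|x-z|\le2^{j+10}\}$. For each $z$, group the isolated pairs into maximal runs $j_1\le j\le j_2$. There are at most $cN$ runs in all. To each run assign $A=\{2^{j_1+4}\le|x-z|\le2^{j_2+6}\}$. This annulus contains the sets $F(z,j)$ of the run, $16A$ misses $Z$, and every $x\in4A$ satisfies (8) for some $j$ of the run.

A given $x$ satisfies (8) for at most $c$ pairs. This proves everything except $H(a,b)\le\theta$ and $z\in Z$.

*Shortening the annuli.* Suppose that $H(a,b)>\theta$. Let $a'$ be the smallest number in $[a,b]$ with $H(a,a')\ge\theta$, and $b'$ the largest with $H(b',b)\ge\theta$. Replace $A$ by the annulus with radii $a,a'$ if $a'>a$, and by the one with radii $b',b$ if $b'<b$. These have $H=\theta$.

The part of $A$ that is lost lies in $\{a'\le|x-z|\le b'\}$. If this set is not empty, apply (7) on $8A$ to $\chi_{z,b',2b}-\chi_{z,a/2,a'}$. This shows that its mass is at most $c/n$. Finally, add all centres to $Z$. □

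For $A\in\mathcal A$, put $A^-=\{a/3<|x-z|<a/2\}$ and $A^+=\{2b<|x-z|<3b\}$, and define
$$\mathcal J_A(f)=J^2(f;3A)+a^{-2p}\int_{A^-}f^2dx+b^{-2p}\int_{A^+}f^2dx.$$
Choose $\zeta_A\in C_c^\infty(3A)$ with values in $[0,1]$, equal to $1$ on $2A$, and with $|\nabla^i\zeta_A|\le c|x-z|^{-i}$ for $i\le p$. Leibniz's rule and the interpolation inequality for intermediate derivatives on $A^\pm$ give $J^2(\zeta_Af)\le c\mathcal J_A(f)$. So (7) yields
$$n\int_Af^2d\mu\le\sup_{3A}f^2+c\theta\mathcal J_A(f),\qquad f\in W^p(3A).\tag{9}$$
Call $f$ *balanced on $A$* if it is orthogonal to $\Pi_p$ on each component of $A^-$ and $A^+$. This imposes at most $c$ linear conditions, and by Poincaré's inequality it implies
$$J^2(\zeta_Af)+\mathcal J_A(f)\le cJ^2(f;3A).\tag{10}$$

**Lemma 4.** *Let $2p\le d$, $A\in\mathcal A$ and $f\in\mathcal H_p$. Let $r$ be as in (2), with $0<r(x)\le|x-z|/20$ and $H(r(x),8b)\le c\theta$ on $4A$. Then*
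$$n\int_A|f-S_rf|^2d\mu\le\sup_{3A}|f-S_rf|^2+c\theta J^2(f;4A).\tag{11}$$
*If $f$ is balanced on $A$, then also*
$$\sup_A|S_rf|^2+n\int_A|S_rf|^2d\mu\le c\theta J^2(f;4A).\tag{12}$$

**Proof.** Only points $y$ with $\frac{20}{21}r(x)\le r(y)\le\frac{20}{19}r(x)$ contribute to (2), and the denominator is at least $r(x)^d/c$. Thus on $\{r>0\}$ the operator $S_r$ has a kernel $\Psi(x,u)$ that is smooth in $x$, vanishes for $u\notin B_x=B(x,2r(x))$, and satisfies $|\nabla_x^i\Psi|\le cr(x)^{-d-i}$ for $i\le p$. It reproduces $\Pi_p$. Hence
$$|S_rf(x)|^2\le c\operatorname{av}_{B_x}f^2,\qquad|\nabla^pS_rf(x)|^2\le c\operatorname{av}_{B_x}|\nabla^pf|^2,\tag{13}$$
where the second bound follows by subtracting a polynomial and using Poincaré's inequality. Since $r$ is comparable to $r(x)$ on $B_x$, Fubini's theorem gives $\int_O\operatorname{av}_{B_x}h\,dx\le c\int_{O'}h\,dx$ for $h\ge0$ and $O'=\bigcup_{x\in O}B_x$.

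It follows that $J^2(S_rf;3A)\le cJ^2(f;4A)$. On $A^-$ write $f-S_rf=(f-P)-S_r(f-P)$, where $P$ is the projection of $f$ onto $\Pi_p$ on the shell $\{a/4<|x-z|<a\}$. This shell is connected because $d\ge2$. On $A^+$ do the same with $\{b<|x-z|<4b\}$. We obtain $\mathcal J_A(f-S_rf)\le cJ^2(f;4A)$, and (9) gives (11).

For (12), the function $\phi=S_r(\zeta_Af)$, restricted to $4A$, belongs to $C_c^\infty(4A)$ and equals $S_rf$ on $A$. By (13) and Lemma 2(ii) with $R=8b$, both $\sup\phi^2$ and $\theta J^2(\phi)$ are at most $c\theta J^2(\zeta_Af)$. Apply (7) and (10). □

**Lemma 5.** *Let $\xi_1,\dots,\xi_{n'}$ be bounded, independent and identically distributed in a separable Hilbert space. Put $\Sigma=\sum_i\xi_i\otimes\xi_i$, and assume $\|\mathbf E\Sigma\|\le t$. Let $\mathcal N(\tau)$ be the number of eigenvalues of $\Sigma$ above $\tau>0$.*

*(i) We have $\mathbf E\mathcal N(2t)\le n\mathbf E\|\xi_1\|^4/t^2$.*

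*(ii) If $\|\xi_1\|\le1\le t$ and $\kappa>1$, then $\mathbf E\mathcal N(\tau)\le ne^{\kappa t}/(\kappa^\tau-1)$.*

**Proof.** The operator $\Sigma-\mathbf E\Sigma$ has at least $\mathcal N(2t)$ eigenvalues above $t$. Its expected squared Hilbert–Schmidt norm is at most $n\mathbf E\|\xi_1\|^4$. This proves (i).

For (ii) it suffices, by monotone convergence, to treat finite-dimensional compressions. The matrix Chernoff bound of Tropp (2012, Lemmas 3.4 and 5.8) gives $\mathbf E\operatorname{tr}\kappa^\Sigma\le\operatorname{tr}\exp((\kappa-1)\mathbf E\Sigma)$. Subtract the dimension from both sides. Then use $e^{\kappa\lambda}-1\le\lambda e^{\kappa t}$ for $0\le\lambda\le t$, and $\operatorname{tr}\mathbf E\Sigma\le n$. □

**Proof of Theorem 1.** Part (a) is Lemma 1 with $\alpha=(p,0,0)$, for which $V_\alpha=\Pi_p$.

Now take a distribution in $\mathcal P(\mu,p,C)$. Let $P$ be the projection of $m$ onto $\Pi_p$ in $L_2(I)$. Extend $m-P$ by higher-order reflection in the faces of the cube, followed by a cut-off. This operation preserves continuity and is bounded in both the Sobolev norm and the supremum norm. We obtain an extension
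$$m=P+f_0\in\mathcal H_p,\qquad J^2(f_0)\le cC,$$
where $f_0$ has compact support, and $|f_0|\le c$ if $2p\le d$. We work with $k=p$, and with $j=0$ unless $2p<d$.

The rest of the proof has six steps. In Steps 1 and 2 we treat $2p\le d$ and put $t=\ell_n/\kappa_n\ge1$. We find a set $\Delta\supset\Delta_0$, depending only on the first subsample, such that with $G=\bigcup\mathcal A\setminus\Delta$,
$$\mathbf E\mu(\Delta)\le c\kappa_nN/n,\qquad Sf=f\text{ on }Z\setminus\Delta,\tag{14}$$
$$n\int_G|f_0-Sf_0|^2d\mu\le c\kappa_nN,\tag{15}$$
and, for all $f$ in a subspace of $\mathcal H_p$ of codimension at most $cN$,
$$t\sup_G|Sf|^2+n\int_G|Sf|^2d\mu\le c\theta J^2(f).\tag{16}$$

*Step 1. We prove (14)–(16) for $2p=d$.* Here $t=1$. Let $\rho_0(x)=\min\{s\ge0:\mu(B(x,s))\ge2/n\}$. Both $\rho$ and $\rho_0$ are $1$-Lipschitz. Set
$$\Delta=\Delta_0\cup\{\rho<\rho_0\}\cup\{\rho>\operatorname{dist}(\cdot,Z)\}.$$
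On $Z\setminus\Delta$ we have $\rho=0$, so $Sf=f$ there. The open ball of radius $\rho_0(x)$ around $x$ has mass at most $2/n$. Hence, for large $n$,
$$\mathbf P\{\rho(x)<\rho_0(x)\}\le\binom{n_1}{K}(2/n)^K\le1/K!\le1/n.$$

Next we use the cone argument of Stone (1977). Fix $z\in Z$, and cover $\mathbb R^d$ by $c$ cones with vertex $z$ and angular diameter at most $\pi/3$. Among $X,X_1,\dots,X_{n_1}$, call a point $x$ remote if $B(x,|x-z|)$ contains fewer than $K$ of the others. This ball contains every point of the same cone that is at least as close to $z$. So each cone holds at most $K$ remote points. By exchangeability, $\mathbf P\{\rho(X)>|X-z|\}\le cK/n$. Summing over $Z$ proves (14).

For $A\in\mathcal A$, put
$$r(x)=\min\big\{\max(\rho(x),\rho_0(x)/2)/40,\ |x-z|/20\big\}.$$
Let $x\in4A$ and $u=|x-z|$. If $s>0$ and $\rho_0(x)\le s\le u/4$, then (7) on $8A$, applied to $\chi_{x,s,u/2}$, gives $2\le1+c\theta/\log(u/s)$. Since $\theta\ge\log(2b/a)\ge\log2$, we conclude that $\rho_0(x)\ge ue^{-c\theta}$, and then that $r(x)\ge be^{-c\theta}$. Thus Lemma 4 applies to $r$.

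If $x\in G\cap A$, then $\rho_0(x)\le\rho(x)\le|x-z|$. The Lipschitz bounds give $r=\rho/40$ on $B(x,\rho(x)/20)$, and therefore $Sf(x)=S_rf(x)$. Summing (11) over $\mathcal A$, with $|f_0-S_rf_0|\le c$ and $\theta C=N$, proves (15). Summing (12) proves (16) for the functions that are balanced on every $A$.

*Step 2. We prove (14)–(16) for $2p<d$.* Here $t^{2p/d}=\kappa_n$. Let $\mathcal X=\{X_1,\dots,X_{n_1}\}$, and set
$$\Delta=\Delta_0\cup(Z\setminus\mathcal X)\cup\big(\mathcal X\cap\textstyle\bigcup\mathcal A\big).$$
We have $\mathbf E\mu(Z\setminus\mathcal X)=\sum_{z\in Z}\mu\{z\}(1-\mu\{z\})^{n_1}\le|Z|/n_1$. Also, a finite subset $\{x_i\}$ of $A$ has mass at most $1/n$. To see this, apply (7) to $\sum_i\chi_{x_i,s,R}$ with $R$ small, and let $s\to0$. This proves (14).

Since $a^{2p-d}\le cH(a,b)\le c\theta$, there is $c_1=c_1(p,d)>0$ such that $\sigma=c_1\theta^{-1/(d-2p)}$ is at most $a/80$ for every $A\in\mathcal A$. Lemma 4 applies to $r\equiv\sigma$. Choose $s=2^j$ with
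$$\sigma t^{1/(d-2p)}\le s<2\sigma t^{1/(d-2p)}.$$
Then $s\ge\sigma$, and $s^{2p-d}$ is of order $\theta/t$. Moreover, $|j|\le c(1+\log N+|\log C|+\log t)$. So for $n\ge n_0$,
$$|j|\le n,\qquad\log(1+|j|)\le c\kappa_nN.\tag{17}$$
On $G$ we have $Sf=f*\eta_s$.

Let $\phi=f_0-f_0*\eta_s$. Then $|\phi|\le c$ and $J^2(\phi)\le cC$, and Plancherel's theorem gives $\int\phi^2dx\le cs^{2p}C$. Put $h=st^{-1/d}$, and consider the last two terms of $\mathcal J_A(\phi)$. A term whose radius $a$ or $b$ is at most $h$ is bounded by $ch^{d-2p}$. The remaining terms, over all $A$, add up to at most $ch^{-2p}s^{2p}C$. Summing (9) therefore gives
$$n\int_G\phi^2d\mu\le c\big(N+\theta C+\theta Nh^{d-2p}+\theta Ch^{-2p}s^{2p}\big)\le cNt^{2p/d},$$
which is (15).

For (16), require that $f$ have compact support and that $g=f*\eta_s$ be balanced on every $A$. These are at most $cN$ linear conditions. Lemma 2(ii) gives $\sup g^2\le c(\theta/t)J^2(f)$. By (11) and (12),
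$$n\int_Ag^2d\mu\le2\sup_{3A}|g-S_\sigma g|^2+c\theta J^2(g;4A).$$
Put $F(y)=s^{-d}J^2(f;B(y,3s))$, so that $\int F\,dy=cJ^2(f)$. If $y,y'\in B(x,\sigma)$, then $|\nabla^pg(y')|^2\le cF(y)$. For $x\in3A$, Taylor's formula thus gives
$$|g-S_\sigma g|^2(x)\le c\sigma^{2p}\operatorname{av}_{B(x,\sigma)}F\le c\theta\int_{4A}F\,dy.$$
Summing over $\mathcal A$ proves (16).

*Step 3. In all three cases, there is a random subspace of $\mathcal H_p$, of expected codimension at most $c\kappa_nN$, on which*
$$\|Sf\|_U^2\le c\kappa_n\theta J^2(f).\tag{18}$$
If $2p>d$, put $\Delta=\Delta_0$ and $G=\bigcup\mathcal A$. In every case, require $Sf$ to vanish on $Z$ and at all $U_i\in\Delta$. The expected number of these conditions is at most $c\kappa_nN$. It remains to treat the points $U_i\in G$.

Let $2p\le d$, and condition on the first subsample. Complete the subspace in (16) with respect to $J$, modulo null elements. For $x\in G$, represent the functional $f\mapsto Sf(x)$ by a vector $(c\theta/t)^{1/2}\xi_x$, with $c$ from (16). Put $\xi_x=0$ off $G$. Then $\|\xi_x\|\le1$, and the vectors $\xi_{U_i}$ satisfy $\|\mathbf E\Sigma\|\le t$.

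Apply Lemma 5(ii) with $\kappa=\kappa_n$ and $\tau=(d+2)\ell_n$. Since $\kappa_n\ge\ell_n^{2/(d+2)}$, we have $\kappa_n^\tau\ge n^{2+o(1)}$, while $e^{\kappa_nt}=n^{o(1)}$. So $\mathbf E\mathcal N(\tau)\le1$ for large $n$. If $f$ is orthogonal to the corresponding eigenvectors, then
$$\sum_{U_i\in G}|Sf(U_i)|^2\le c(\theta/t)\tau J^2(f)\le c\kappa_n\theta J^2(f).$$

Now let $\gamma=2p-d>0$. Fix $A\in\mathcal A$, and note that $b^\gamma\le c\theta$. In the completion of $C_c^\infty(4A)$ with respect to $J$, let $\xi_x$ represent evaluation at $x\in A$, and put $\xi_x=0$ off $A$. Sobolev's inequality gives $\sup g^2\le cb^\gamma J^2(g)$ on this space. With (7), this yields $\|\mathbf E\Sigma\|\le c\theta$.

The functions in this space vanish near $z$. The embedding into the Hölder space of order $3\gamma/8<p-d/2$ therefore gives
$$\|\xi_x\|^2\le cb^\gamma(|x-z|/b)^{3\gamma/4}.$$
For $a\le u\le b$, inequality (7) applied to $\chi_{z,u,2u}-\chi_{z,u/4,u/2}$ gives $n\mu\{u/2\le|x-z|\le u\}\le c\theta u^{-\gamma}$. Summing over the radii $u=2^{-i}b\ge a$, we obtain
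$$n\int\|\xi_x\|^4\mu(dx)\le c\theta b^\gamma\sum_{i\ge0}2^{-i\gamma/2}\le c\theta^2.$$
By Lemma 5(i), an expected number of at most $c$ linear conditions on $\zeta_Af$ ensures $\sum_{U_i\in A}f(U_i)^2\le c\theta J^2(\zeta_Af)$. Require also that $f$ be balanced on every $A$, use (10), and sum over $\mathcal A$. This proves (18).

*Step 4. We bound the risk of $m_n$.* Let $\tau=c\kappa_n\theta$ be the factor in (18), and let $D'$ be the codimension of the subspace. Regard $S$ as a map into the functions on $U$. Its restriction to the subspace extends to a linear map $S'$ on $\mathcal H_p$ with $\|S'f\|_U^2\le\tau J^2(f)$. Indeed, in the completion we may extend by continuity, and by zero on the orthogonal complement.

The range $W$ of $S-S'$ has dimension at most $D'$. Every $v=Sf$ has squared distance at most $\tau\Omega(v)$ from $W$. So the span of the eigenvectors with $\lambda_i<1/\tau$ contains no non-zero vector orthogonal to $W$. Its dimension $D$ thus satisfies $D\le D'$, and $\lambda_{D+1}\ge1/\tau$.

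Take $\alpha=(p,j,D)$ in Lemma 1. By (3),
$$\min_{v\in V_\alpha}\|v-m\|_U^2\le2\|m-Sm\|_U^2+c\tau C.$$
Here $\tau C\le c\kappa_nN$ and $\mathbf ED\le c\kappa_nN$. If $2p>d$, then $m=Sm$. Otherwise $m-Sm=f_0-Sf_0$ is bounded by $c$, and (14) and (15) give $\mathbf E\|m-Sm\|_U^2\le c\kappa_nN$. Together with (17), this proves
$$\mathbf E\int|m_n-m|^2d\mu\le c\kappa_nN_n(\mu)/n.\tag{19}$$

*Step 5. We show that $R_n(\mu)$ is of order $N_n(\mu)/n$.* Take a family as in (5) with $M=N_n(\mu)$, scaled down so that $\int\phi_i^2d\mu=1/n$. If there is none, take the constant $\phi_1=n^{-1/2}$. Let $Y=\pm1$ have regression function $\frac14\sum_i\epsilon_i\phi_i$, where $\epsilon_i=\pm1$.

Changing one sign gives Kullback–Leibler divergence at most $4/15$ between the laws of the sample. Decode each sign from an estimate by minimum $L_2(\mu)$ distance on the support of $\phi_i$. A wrong sign then costs at least $1/(16n)$. Assouad's lemma (Tsybakov 2009, Theorem 2.12) gives $R_n(\mu)\ge N_n(\mu)/(cn)$. With (19), this proves (b).

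The upper bound for $2p>d$ is (19). Let $2p\le d$. Equip the bounded members of $W^p(3A)$ with the norm $(\sup f^2+\theta J^2(f;3A))^{1/2}$. The balanced functions form a closed subspace of codimension at most $c$. Lifting an Auerbach basis of the quotient gives a projection onto this subspace of norm at most $c$. Its kernel $V_A$ has dimension at most $c$, and by (9) and (10),
$$n\min_{v\in V_A}\int_A|f_0-v|^2d\mu\le c\{1+\theta J^2(f_0;3A)\}.$$

Partition $\bigcup\mathcal A\setminus Z$ into sets $A'\subset A$. Let $V$ be spanned by the spaces $\mathbf 1_{A'}(V_A+\Pi_p)$ and the indicators of the points of $Z$. Then $V$ does not depend on $m$, has dimension at most $cN$, and approximates $m$ with squared $L_2(\mu)$ error at most $cN/n$. By the argument for (6), the predictor (4) based on $V$ has risk at most $cN/n$.

*Step 6. We bound $N_n(\mu)$ for $2p>d$.* Suppose that (5) holds with $M\ge3^{d+1}$, and put $v=3^{d+1}/M$. For some $i$, the support of $\phi_i$ has mass at most $3/M$, and its volume within $[-1,2]^d$ is at most $v$.

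For $x\in I$, the function $\phi_i$ vanishes on at least half of the cube of volume $2v$ centred at $x$. By the Sobolev and Poincaré inequalities, it differs there from a member of $\Pi_p$ by at most $cv^{p/d-1/2}J(\phi_i)$. The supremum of a member of $\Pi_p$ on a cube is at most $c$ times its supremum on any subset of half the volume. Hence $\phi_i(x)^2\le cv^{2p/d-1}C/M$.

Integrating gives $1/n\le cCM^{-(2p+d)/d}$. Therefore $N_n(\mu)\le c\{1+(nC)^{d/(2p+d)}\}$, which completes (c). □

**Proof of Theorem 2.** We may assume $|\tilde m_n|\le1$. Let $\nu$ be a measure on $I$ with a bounded density and total mass $1-\epsilon$, where $0<\epsilon\le1$. In Steps 1–3, $n$ is large in terms of $\nu$ and $C$, but the constants $c$ depend on neither. Again $t=\ell_n/\kappa_n$.

*Step 1. We construct a family of distributions.* Let $\beta=(p+d)/(2p+d)$, and put
$$M_1=\lfloor n^{\beta/d}\rfloor^d,\quad M_2=\lfloor(\epsilon n/M_1)^{1/d}\rfloor^d,\quad w=\lfloor(1-\beta)\ell_n/4\rfloor,\quad q=\frac{\epsilon}{M_1(M_2+w)}.$$
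Then $nq\to1$. Divide $I$ into $M_1$ congruent cubic blocks, and each block into $M_2$ cubes $Q$ of side $h=(M_1M_2)^{-1/d}$, with centres $x_Q$.

Since $H(h/4,h/2)=O(n^{1-2p/d})=o(M_1)$, we can choose $s\le h/4$ with $H(s,h/2)=c_2M_1/C$, where $c_2$ is the constant of Lemma 2(i). Let $\sigma_Q$ be the uniform distribution on $B(x_Q,s)$. For a choice of one special cube $Q_i$ in each block, set
$$\mu'=\nu+q\sum_Q\sigma_Q+wq\sum_{i=1}^{M_1}\sigma_{Q_i},\qquad m=\frac12\sum_{i=1}^{M_1}\chi_{x_{Q_i},s,h/2},$$
and let $Y=\pm1$ have regression function $m$. This distribution belongs to $\mathcal P(\mu',p,C)$.

*Step 2. For some choice of special cubes, $\tilde m_n$ has risk at least $M_1wq/32$.* Choose the $Q_i$ independently and uniformly. Fix a block, and condition on the choices in the other blocks. Let $P_Q$ be the law of the sample when $Q$ is the special cube of this block. Let $P_*$ be the law obtained by spreading the extra mass $wq$ evenly over the $M_2$ balls of the block and setting $m=0$ on the block.

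The ratio of the two design densities is at most $w+1$ on $Q$ and at most $1$ elsewhere. Also $n\mu'(Q)=(1+o(1))w$. Hence
$$\mathrm{KL}(P_Q,P_*)\le n\mu'(Q)\{\log(w+1)+1/4\}=(1/4+o(1))\log(M_2/w).$$

Let $\mathcal L$ be the set of cubes $Q$ in the block with $\int\tilde m_n\,d\sigma_Q>1/4$, and let $\mathcal E_Q=\{Q\in\mathcal L,\ |\mathcal L|\le w\}$. Then $\sum_QP_*(\mathcal E_Q)\le w$. The data-processing inequality and the convexity of the divergence give Fano's inequality in the form
$$\frac1{M_2}\sum_QP_Q(\mathcal E_Q)\le\frac{\max_Q\mathrm{KL}(P_Q,P_*)+\log2}{\log(M_2/w)}\le\frac12.$$
If $\mathcal E_Q$ fails for the special cube, then either that cube is missing from $\mathcal L$, or $\mathcal L$ contains $w$ cubes on which $m=0$. In both cases the block contributes at least $wq/16$ to the error. Summing over the blocks proves the claim.

*Step 3. Every design $\mu$ within total variation distance $n^{-3}$ of $\mu'$ has $N_n(\mu)\le ctM_1$.* Let $\phi\in C_c^\infty(\mathbb R^d)$. On a cube $Q$, subtract the projection of $\phi$ onto $\Pi_p$, cut off at scale $h$, and apply Lemma 2(ii). This gives
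$$\int\phi^2d\sigma_Q\le c\operatorname{av}_Q\phi^2+c(M_1/C)J^2(\phi;Q).$$
Require $\phi$ to be orthogonal to $\Pi_p$ on each block. Then $n\int_I\phi^2dx\le cnM_1^{-2p/d}J^2(\phi)$, and $nM_1^{-2p/d}=o(M_1)$. Since $qh^{-d}\le1$ and $\nu$ has a bounded density,
$$n\int\phi^2\,d\Big(\nu+q\sum_Q\sigma_Q\Big)\le c(M_1/C)J^2(\phi).$$

Divide the cube circumscribing each special ball into between $t$ and $2^dt$ congruent cubes. Require orthogonality to $\Pi_p$ on each of these as well. Then
$$nwq\int\phi^2d\sigma_{Q_i}\le cw\,t^{-2p/d}s^{2p-d}J^2(\phi;Q_i)\le c(tM_1/C)J^2(\phi;Q_i).$$
For $2p<d$, the last inequality uses $w\le t^{1+2p/d}$ and $s^{2p-d}\le cM_1/C$. For $2p=d$, it uses $w=o(M_1)$. Thus, on a subspace of codimension at most $ctM_1$,
$$n\int\phi^2d\mu'\le c(tM_1/C)J^2(\phi).\tag{20}$$

If $\phi_1,\dots,\phi_M$ satisfy (5) for $\mu$, then $\int\phi_i^2d\mu'\ge1/(2n)$. So $n\int\phi^2d\mu'\ge MJ^2(\phi)/(2C)$ on their span. Either $M$ is at most the codimension above, or the span contains a non-zero function satisfying (20). In both cases $M\le ctM_1$.

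*Step 4. We conclude.* Take $\mu'$ and $m$ from Step 2, and any $\mu$ as in Step 3. Replacing $\mu'$ by $\mu$ changes the risk by at most $4(n+1)n^{-3}$. So the risk under $\mu$ is at least $M_1\ell_n/(cn)$, while $R_n(\mu)\le ctM_1/n$ by Theorem 1(c). The ratio is at least $\kappa_n/c$. Taking $\nu=0$ and $\mu=\mu'$ proves the first assertion.

For the second, start with $\nu_1=0$. Given $\nu_l$, of mass $1-\epsilon_l$, apply the construction at a large sample size $n(l)>n(l-1)$ with $n(l)^{-3}<\epsilon_l$. This yields a design $\mu_l'\ge\nu_l$ with a bounded density. Choose $\nu_{l+1}$ of mass $1-n(l)^{-3}$ with $\nu_l\le\nu_{l+1}\le\mu_l'$.

The increasing limit $\mu$ of the $\nu_l$ is a probability measure with a density. Both $\mu$ and $\mu_l'$ dominate $\nu_{l+1}$, so their total variation distance is at most $n(l)^{-3}$. Hence the inequality holds for $\mu$ at every $n(l)$. □
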